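# A Lower Bound for Random Consensus Robust PCA with Analytic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random consensus robust PCA (R2PCA) separates a generic rank-$r$ matrix from generic sparse errors by searching for singular $(r+1)\times(r+1)$ submatrices. If entries are corrupted independently with probability $p$, one such test succeeds with probability $(1-p)^{(r+1)^2}$. We ask whether it helps to apply a feature map to each column before testing the rank. For $C/r\le p\le 1/2$, we prove that no fixed real-analytic feature map raises this probability by more than a factor $C^r$, unless the test uses more than $e^{(1-\varepsilon)rH(p)}$ columns and features. Here $H$ is the binary entropy and $C$ depends only on $\varepsilon$. When $p\to0$ and $pr\to\infty$, and there are enough rows and columns, a test of size $e^{(e+\varepsilon)rH(p)}$ succeeds with probability tending to 1. We also show that, under R2PCA's own sparsity assumption with $1\le\alpha<2$, its exponent $r^{2-\alpha}$ is optimal up to a constant among algorithms that locate the errors from such ranks alone.

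## 1 Introduction

Robust PCA asks for a low-rank matrix $\mathbf L$, given a copy in which some entries are grossly corrupted. Convex programs solve this problem when $\mathbf L$ is incoherent [1]. Pimentel-Alarcón and Nowak [2] showed that generic data can be handled with no incoherence assumption. Their algorithm, R2PCA, adapts RANSAC [3]. It samples $(r+1)\times(r+1)$ submatrices until one is singular, which certifies that all its entries are clean. Such submatrices quickly become rare as the error rate grows.

Better tests are known when whole columns are corrupted. The cost of plain RANSAC is then exponential in $r$ [4]. Hardt and Moitra [5] test larger sets of columns for linear dependence, and succeed in polynomial time if the fraction of inliers in $\mathbb R^d$ exceeds $r/d$. They also give a conditional worst-case hardness result below that fraction. Bhaskara, Chen, Perreault and Vijayaraghavan [6] get past it on generic data by replacing each column with its $k$th tensor power, which lowers the fraction to about $(r/d)^k$. Similar *liftings* are used in subspace clustering [7] and high-rank matrix completion [8]. One might hope that a well-designed lifting would similarly speed up R2PCA.

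We bound what every real-analytic lifting can achieve, whatever its degree or cost of evaluation. Suppose the errors are independent with rate $p\le1/2$, and $pr$ is large. Our main theorem says that **R2PCA's minor has the best possible success exponent, to leading order, among all lifted rank tests of size up to $e^{(1-\varepsilon)rH(p)}$**. This size is roughly the number of typical error patterns on $r$ rows, raised to the power $1-\varepsilon$. For small $p$, two constructions show that the restriction on size is nearly tight.

The lower bound needs no complexity assumption. We know of no earlier lower bound for this problem that covers nonlinear features. The nearest extremal statement we know is that minors have the fewest terms among polynomials vanishing on rank-$r$ matrices [9]. That statement involves no errors and does not bound success probabilities.

## 2 Model and Main Results

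Let $\mathbf M=\mathbf L+\mathbf S$ be a $d\times n$ matrix with columns $\mathbf m_j$, where $d>r$. The *error set* $T_j\subseteq[d]$ is the support of column $j$ of $\mathbf S$. Conditionally on the error sets, we make the genericity assumptions of [2].

**(A1)** The $r$-dimensional subspace $U$ has a density on the Grassmannian.

**(A2)** Given $U$, the columns of $\mathbf L$ are independent and have a density on $U$.

**(A3)** Given $U$ and $\mathbf L$, the nonzero entries of $\mathbf S$ have a joint density.

We use two assumptions on the locations of the errors. The first is that of [2]. For the second, let $\mu_p$ be the law of a set containing each row independently with probability $p$, and fix $\varepsilon\in(0,1)$.

**(A4)** Each row has at most $\frac{n-r}{2(r+1)^\alpha}$ errors, and each column at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

**(A5)** The sets $T_j$ are independent. Either all have law $\mu_p$ (*Bernoulli errors*), or all have law $\mu_p$ conditioned on $|T_j|\le(1+\varepsilon)pd$ (*capped errors*).

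A *test* consists of a nonzero real-analytic map $\varphi$ from $\mathbb R^d$ to a Euclidean space, and a nonempty set $J\subseteq[n]$. Its answer is
$$\operatorname{rank}\,[\varphi(\mathbf m_j)]_{j\in J}.$$
Let $W$ be the span of the coordinate functions of $\varphi$. The *size* of the test is $N=\min\{\dim W,|J|\}$. This is the answer on a generic matrix with no low-rank structure. The test *reaches consensus* if its answer is less than $N$.

A *consensus algorithm* is a randomized algorithm that chooses tests adaptively and sees only their answers. Its *cost* is the sum of their sizes.

R2PCA's test takes $\varphi$ to be a projection onto $r+1$ coordinates, with $|J|=r+1$. Under Bernoulli errors it reaches consensus with probability $(1-p)^{(r+1)^2}$. Write $H(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms. The following is our main result, proved in Appendix A.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C>1$ with the following property. Let **A1**–**A3** and **A5** hold, with $C/r\le p\le1/2$. Then every test of size at most $e^{(1-\varepsilon)rH(p)}$ reaches consensus with probability at most*
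$$C^{\,r}(1-p)^{(r+1)^2}. \tag{1}$$
*For a consensus algorithm making $Q$ such tests, the probability that any of them reaches consensus is at most $Q$ times (1).*

The factor $C^r$ is negligible in the exponent as $pr\to\infty$. Since a test has size at most $n$, the theorem covers all tests when $n$ is moderate.

**Corollary 1.** *For every $\kappa>0$ there is $C'$ such that the following holds for large $r$. Let **A1**–**A3** hold with $n\le r^\kappa$ and Bernoulli errors of rate $C'/r\le p\le1/2$. Then a consensus algorithm needs at least $\frac12e^{pr^2/2}$ tests to reach consensus with probability $1/2$.*

*Proof.* Take $\varepsilon=1/2$ and $C'=\max\{C,4\kappa\}$. For $r\ge C'^2$ we have $rH(p)\ge C'\log(r/C')\ge2\log n$. Also $\log C\le pr/2$, so (1) is at most $e^{-pr^2/2}$. ∎

Somewhat larger tests behave very differently.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, let $p\to0$ and $pr\to\infty$, and suppose $n$ is at least the stated size.*

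*(a) Under Bernoulli errors with $d\ge3r$, some test of size at most $e^{(e+\varepsilon)rH(p)}$ reaches consensus with probability tending to 1.*

*(b) Under capped errors with $d=\lceil(1+\varepsilon)r\rceil$, some test of size at most $e^{(1+8\varepsilon)rH(p)}$ eventually reaches consensus with certainty.*

Part (a) locates the critical exponent within a factor $e$. Part (b) shows that the leading constant 1 in the size bound of Theorem 1 cannot be raised in the stated generality.

Under **A1**–**A4**, R2PCA needs at most $(d+n-r)2^{(r+1)^{2-\alpha}}$ iterations on average [2, Theorem 1]. In Appendix B we show that this exponent is necessary.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $1\le\alpha<2$. Let $r$ be large, $d\ge2r$ and $n\ge r+2(r+1)^\alpha$. There is a distribution on error sets satisfying **A4**, with errors only in the first column, such that under **A1**–**A3** no consensus algorithm of cost at most $e^{c_0r^{2-\alpha}}$ outputs the support of $\mathbf S$ with probability at least $1/2$.*

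**Remark 1.** The second part of R2PCA asks whether a column agrees with $U$ on a given set of $r+1$ rows. This becomes a rank test once we have $r$ columns that are clean on those rows, and the loop in its first part finds such columns. So under **A1**–**A4**, a consensus algorithm can find the support at expected cost $\operatorname{poly}(d,n)\,4^{(r+1)^{2-\alpha}}$. Theorem 3 matches this exponent up to a constant.

## 3 Lifted Tests

We first give the two constructions, which show what the lower bound must rule out. Part (a) applies the tensor-power idea of [6] to a window of rows.

*Proof of Theorem 2.* Note that $H(p)\sim p\log(1/p)$.

(a) Let $w=\lceil er\rceil$ and $k=\lceil(e+\varepsilon/2)pr\rceil$. Use all $N=\binom{w+k-1}{k}$ monomials of degree $k$ in the first $w$ coordinates, and $N$ columns. Then $\log N\sim k\log(1/p)$, as required. The lifts of the columns that are clean on these rows span at most
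$$\binom{r+k-1}{k}\le N\Big(\frac{r+k}{w}\Big)^k=Ne^{-(1-o(1))k}$$
dimensions. The number of such columns is binomial with mean $N(1-p)^w=Ne^{-(e+o(1))pr}$. This mean exceeds the dimension bound by a factor tending to infinity, so these lifts are dependent with probability tending to 1.

(b) Let $t=\lfloor(1+\varepsilon)pd\rfloor$ and $k=\lceil(1+\varepsilon)t\rceil$. Use all $N=\binom{d+k-1}{k}$ monomials of degree $k$, and $N$ columns. Then $\log N\sim(1+\varepsilon)^3rH(p)$, and $(1+\varepsilon)^3\le1+7\varepsilon$.

The forms of degree $k$ that are invariant under translation by $U$ make up a space of dimension
$$\binom{d-r+k-1}{k}=e^{(1+o(1))k\log(1/p)}.$$
The number of degree-$k$ monomials involving at most $t$ variables is smaller, being at most $\binom dt2^{t+k}=e^{(1+o(1))t\log(1/p)}$. So some nonzero invariant form contains none of these monomials. It vanishes on all $t$-sparse vectors, and hence on every column of $\mathbf M$. The lifted matrix is therefore singular. ∎

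For the lower bound, we describe consensus in terms of subspaces. Let $\mathbb R^T$ be the space of vectors supported in $T$. Let $\Phi_T\subseteq W^*$ be the span of the evaluation functionals at points of $U+\mathbb R^T$, and put $\Phi(I)=\sum_{j\in I}\Phi_{T_j}$.

**Lemma 1** (Rado [10])**.** *Subsets $X_1,\dots,X_N$ of a finite-dimensional vector space have linearly independent representatives if and only if the union of any $s$ of them spans at least $s$ dimensions, for every $s$.*

Thus consensus requires a set $I$ of columns with $\dim\Phi(I)<|I|$. A direct union bound over such sets is too weak, because nearly all of $I$ might be needed to determine $\Phi(I)$. The key step is to show that, within a group containing a small constant fraction of the columns, each column contributes many dimensions. To do this we degenerate the features to monomials and build a nonsingular lifted matrix one row at a time. Each row is supplied either by errors or by one dimension of $U$. An entropy argument shows that $r$ dimensions suffice for almost all the monomials, and this is where $rH(p)$ enters. It follows that a small part of $I$ determines $\Phi(I)$, and the remaining columns are very unlikely to fall inside it.

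## 4 More about the Model

The features may be coordinate projections, linear sketches, polynomials of any degree, random Fourier features, or networks with analytic activations. They may involve all $d$ rows, and they may change from one test to the next. For Bernoulli errors, transposition gives the same bound for tests that lift rows.

There are two restrictions. Within a test, the same map is applied to each column separately. The algorithm also learns only ranks, so it cannot fit features to the numerical values of the data.

Some such restrictions are necessary. Kumar and Volk [11] prove that for large $n$, one nonzero polynomial of degree at most $n^3$ vanishes on every $n\times n$ matrix of rank $n/100$ with $n^2/100$ entries changed. Hence Theorem 1 cannot extend to all polynomial identities. Moreover, our bounds hold for every law satisfying **A1**–**A3**, including incoherent ones on which convex programming tolerates a constant error rate [1]. They are limits on the consensus principle, and do not assert that robust PCA is hard for all algorithms.

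## 5 Conclusions

For generic data and independent errors with $p\le1/2$ and $pr\to\infty$, analytic features do not improve the leading exponent of R2PCA's test at sizes up to $e^{(1-\varepsilon)rH(p)}$. Under **A4** with $1\le\alpha<2$, they do not remove the exponential cost of locating errors from ranks. For small $p$, Bernoulli errors and $d\ge3r$, the critical size is $e^{\theta rH(p)}$ with $\theta$ asymptotically between $1$ and $e$. We leave its exact value open.

# Supplementary Material

## A Proof of Theorem 1

Define constants depending only on $\varepsilon$:
$$\gamma=\frac{\varepsilon}{10},\qquad \ell=\Big\lceil\frac{24}{\gamma}\Big\rceil,\qquad c=\frac{\gamma^2}{4\ell},\qquad K=\Big\lceil\frac{10}{c\gamma}\Big\rceil,\qquad K'=K\ell.$$
Put $p_1=(1-\gamma)p$, $q=(1-3\gamma)p$ and $\eta=e^{-\gamma^2pr/2}$. Throughout, $pr$ is sufficiently large in terms of $\varepsilon$, and hence so is $r$. We use Chernoff's bound in the following form: a sum $X$ of independent variables in $[0,b]$ satisfies
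$$\mathsf P\big(X\le(1-\delta)\mathsf EX\big)\le e^{-\delta^2\mathsf EX/(2b)}.$$

**Generic choices.** Given the error sets, the law of $\mathbf M$ is absolutely continuous with respect to that of $\mathbf U\boldsymbol\Theta+\mathbf S$ with Gaussian parameters. A nonzero analytic function vanishes only on a null set. So the answer to a test almost surely equals its maximum over all $\mathbf U\in\mathbb R^{d\times r}$, all $\boldsymbol\Theta$, and all $\mathbf S$ supported within the error sets.

Let $W_k$ consist of the functions in $W$ whose derivatives of order less than $k$ vanish on the column space of $\mathbf U$. Fix $\mathbf U$, with column space $U$, such that:

- all its $r\times r$ minors are nonzero;
- for every family $\mathcal T$ of subsets of $[d]$, $\dim\sum_{T\in\mathcal T}\Phi_T$ is as large as for any $d\times r$ matrix;
- for every $k$, $\dim W_k$ is as small as for any $d\times r$ matrix.

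These are countably many maximal-rank conditions on vectors analytic in $\mathbf U$, so almost every $\mathbf U$ qualifies. The choice does not depend on the error sets.

Let $N_0=\dim\Phi_\emptyset$, which is the dimension of $W$ restricted to $U$. Any $r$ points lie in an $r$-dimensional subspace, so $N_0\ge\min\{r,\dim W\}$.

### A.1 One column

The *order* of a nonzero $g\in W$ is the largest $k$ with $g\in W_k$. We bound it by differentiating with respect to the subspace, a device familiar from [12].

**Lemma 2.** *Let $g\in W_k$ with $k\ge1$, and let $i\in[d]$, $h\in[r]$. There is $g'\in W_{k-1}$ with*
$$\partial^bg'(\mathbf Uy)=y_h\,\partial^{b+e_i}g(\mathbf Uy)\qquad\text{for all }|b|<k,\ y\in\mathbb R^r. \tag{2}$$
*If $g$ has order $k$, then $N_0\ge\binom{r+k-1}{k}$.*

*Proof.* Choose a basis among the functionals $f\mapsto\partial^bf(\mathbf Uy)$ with $|b|<k$. By maximality of their rank, the same pairs $(b,y)$ give a basis at all nearby matrices. Thus $W_k$ is locally the kernel of an analytic matrix of full row rank.

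Projecting $g$ onto this kernel at $\mathbf U+te_ie_h^{\mathsf T}$ gives a smooth curve $g_t\in W$ with $g_0=g$ and
$$\partial^bg_t(\mathbf Uy+ty_he_i)=0\qquad(|b|<k).$$
Differentiating at $t=0$ gives (2) with $g'=-\dot g_0$. The right side of (2) vanishes for $|b|<k-1$, so $g'\in W_{k-1}$.

If $g$ has order $k$, some $f(y)=\partial^bg(\mathbf Uy)$ with $|b|=k$ is nonzero. Applying (2) $k$ times shows that $f$ times any degree-$k$ monomial in $y$ is the restriction of an element of $W$. These products are linearly independent. ∎

**Lemma 3.** *If $N_0\le e^{(1-\varepsilon)rH(p)}$, then $\mu_p(\Phi_T\subseteq B)\le\eta$ for every proper subspace $B\subset W^*$.*

*Proof.* Take a nonzero $g\in W$ annihilated by $B$, and let $k$ be its order. The event implies that $g$ vanishes on $U+\mathbb R^T$, so we may assume $k\ge1$.

First, $k<k_0:=\lfloor(1-\gamma)pr\rfloor$. Otherwise Lemma 2 would give
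$$N_0\ge\binom r{k_0}\ge\frac{e^{rH(k_0/r)}}{r+1}\ge e^{(1-3\gamma)rH(p)},$$
contrary to the hypothesis. Here we used concavity of $H$ and $\log(r+1)\le\log(2pr)+\log(1/p)\le\gamma rH(p)$.

Choose a point of $U$ where the degree-$k$ Taylor form $P$ of $g$ is nonzero. Differentiating $g$ along $U$ preserves vanishing to order $k$ on $U$, so $P$ is invariant under translation by $U$. Its derivatives are invariant too. Since $U$ projects onto any $r$ coordinates,

$$\text{every nonconstant }U\text{-invariant polynomial involves at least }r+1\text{ variables.}\tag{3}$$

Now reveal $r$ rows of $T$, one at a time, starting with the polynomial $P$. At each step choose an unrevealed row whose variable occurs in the current polynomial. If that row is in $T$, differentiate with respect to its variable. If the polynomial has become a nonzero constant, choose the remaining rows arbitrarily. By (3), this procedure is well defined.

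If $\Phi_T\subseteq B$, then $P$ and all these derivatives vanish on $\mathbb R^T$. We then never reach a nonzero constant, so fewer than $k$ revealed rows lie in $T$. This has probability $\mathsf P(\operatorname{Bin}(r,p)<k)\le\eta$. ∎

### A.2 From features to monomials

Discarding features or columns while keeping the size fixed preserves consensus. So for the rest of Appendix A, assume $\dim W=|J|=N\le e^{(1-\varepsilon)rH(p)}$, and that $\varphi$ lists a basis of $W$. If $N\le r$, then $N_0=N$ and consensus has probability zero. Assume $N>r$.

The next lemma is a standard generalized Wronskian argument; compare the cone-closed bases of [13]. Order $\mathbb N^d$ lexicographically, with $0\in\mathbb N$.

**Lemma 4.** *There are a point $x$, a coordinatewise down-closed set $\Lambda\subset\mathbb N^d$ of size $N$, and a basis $(g_a)_{a\in\Lambda}$ of $W$ such that $g_a(x+z)$ equals $z^a$ plus lexicographically higher terms.*

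*Proof.* Work over the fraction field of the analytic functions on $\mathbb R^d$. Let $\Lambda$ be the set of $a$ such that $\partial^a\varphi$ is not spanned by the $\partial^b\varphi$ with $b<a$. Differentiating a dependence shows that $a\notin\Lambda$ implies $a+e_i\notin\Lambda$.

Since the order is a well-order, each $\partial^b\varphi$ is a combination of the $\partial^a\varphi$ with $a\in\Lambda$ and $a\le b$. By analyticity the derivatives of $\varphi$ span $\mathbb R^N$ at any point, so $|\Lambda|=N$.

Choose $x$ where $\det[\partial^a\varphi]_{a\in\Lambda}\ne0$. By Cramer's rule, these combinations can be evaluated at $x$. The basis dual to the functionals $g\mapsto\partial^ag(x)/a!$, $a\in\Lambda$, is then as required. ∎

A *slot* is a copy of a column. It carries that column's error set, but its values may be chosen freely. A finite set $Y\subset\mathbb N^d$ with $|Y|$ slots is *$\rho$-solvable* if there is a matrix $\mathbf Z=\mathbf L'+\mathbf S'$, with one column $z_j$ per slot, such that $\operatorname{rank}\mathbf L'\le\rho$, $\mathbf S'$ is supported within the error sets, and
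$$\det[z_j^a]_{a\in Y,\,j}\ne0.$$
Distinct monomials are linearly independent, so $Y$ is always $|Y|$-solvable.

**Lemma 5.** *Fix a row $i$ and put $Y_h=\{a\in Y:a_i=h\}$. Distribute the slots among the $Y_h$, and suppose each $Y_h$ is $\rho$-solvable with its slots. Then $Y$ is $(\rho+1)$-solvable. It is $\rho$-solvable if every slot assigned to some $h\ge1$ has an error in row $i$.*

*Proof.* The determinant for $Y_h$ is $D_h\prod_jz_{ij}^h$, where $D_h$ does not involve row $i$. Write each low-rank part as $\mathbf U'\boldsymbol\Theta_h$, with $\mathbf U'\in\mathbb R^{d\times\rho}$. Each $D_h$ is a nonzero polynomial in the parameters, so all of them can be made nonzero with a common $\mathbf U'$.

Set row $i$ of $\mathbf U'$ and $\mathbf S'$ to zero. Then put $z_{ij}=t^{h(j)}-1$, where slot $j$ is assigned to $Y_{h(j)}$. This row can be added to the low-rank part at the price of one dimension. Under the extra hypothesis it can be added to $\mathbf S'$ instead.

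Expand the full determinant along the row blocks $Y_h$. Each term corresponds to a rearrangement $h'$ of the assignment $h$, and has degree in $t$ at most $\sum_jh(j)h'(j)$. This is less than $\sum_jh(j)^2$ unless $h'=h$. So the coefficient of $t^{\sum_j h(j)^2}$ is $\pm\prod_hD_h\ne0$, and some $t$ works. ∎

Arrange any finite $Y\subset\mathbb N^d$ in a tree. A node of depth $i\in[d+1]$ is a nonempty class of elements agreeing in their first $i-1$ coordinates. For $i\le d$, its children are given by coordinate $i$. Let $v^+$ be the set of elements of a node $v$ with $a_i\ne0$. Call a non-leaf node *heavy* if $|v^+|\ge q|v|+1$, and *light* otherwise.

Deleting the lexicographically largest element of $Y$ creates no heavy node. Indeed, at each node containing that element, either it lies in $v^+$ or $v^+$ is empty.

**Lemma 6.** *For every integer $0\le N'\le(1-1/\ell)N$ there is $Y\subseteq\Lambda$ of size $N'$ whose tree has at most $(1-3\gamma)r$ heavy nodes on each path from the root.*

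*Proof.* Put $\beta=\gamma/\log(1/q)$ and $\lambda=q^{1+\beta}+(1-q)^{1+\beta}$. We claim that, for every node $v$ of $\Lambda$ and every integer $\rho\ge0$, some $Y\subseteq v$ has at most $\rho$ heavy nodes on each path down from that depth, and
$$|v\setminus Y|\le|v|^{1+\beta}\lambda^\rho. \tag{4}$$
For $\rho=0$ take $Y=\emptyset$, and at a leaf take $Y=v$. Otherwise use induction from the leaves.

Suppose $|v^+|>q|v|$. Since $\Lambda$ is down-closed, the child with $a_i=0$ is a largest child. So the relative sizes $f_h$ of the children are all at most $1-q$. They are majorized by $(1-q,q)$, and convexity gives $\sum_hf_h^{1+\beta}\le\lambda$. Apply the claim to the children with $\rho-1$ and take the union.

Suppose $|v^+|\le q|v|$, and put $\delta=|v|^\beta\lambda^\rho$. We may assume $\delta<1$. Apply the claim to the children with $\rho$, so that each keeps at least a fraction $1-\delta$ of its elements. Take the union, and delete largest elements while its top node is heavy. This does not touch the part $Y_0$ kept from the zero child. If nothing is deleted, (4) holds. Otherwise the top node was heavy before the last deletion, so at the end $|Y^+|\ge q|Y|$. Hence
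$$|Y|\ge\frac{|Y_0|}{1-q}\ge(1-\delta)|v|.$$
This proves the claim.

Since $e^{-u}\le1-(1-\gamma)u$ on $[0,\gamma]$, we have $\lambda\le e^{-(1-\gamma)\beta H(q)}$. Take $\rho=\lfloor(1-3\gamma)r\rfloor$. As $H(q)\ge(1-3\gamma)H(p)$, we get $(1-\gamma)\rho H(q)\ge(1-8\gamma)rH(p)$. Therefore
$$N^\beta\lambda^\rho\le e^{-2\gamma\beta rH(p)}\le e^{-2\gamma^2qr}\le1/\ell.$$
Apply (4) at the root, and delete largest elements until $N'$ remain. ∎

### A.3 Many columns

Call a group of columns *expanding* if every subset $I$ of it satisfies
$$\dim\Phi(I)\ge\ell|I|-Kr.$$

**Lemma 7.** *Let $\ell m\le(1-1/\ell)N$ and $p'\in\{p_1,p\}$. A group of $m$ columns with independent error sets of law $\mu_{p'}$ is expanding with probability at least $1-e^{-4pr^2}$.*

*Proof.* Make $\ell$ slots from each column. Take $Y$ of size $\ell m$ from Lemma 6, and place all slots at its root. Pass them down the tree, stopping at nodes of size at most $\gamma r$.

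At a larger node $v$ of depth $i$, inspect row $i$. If at least $|v^+|$ of its slots have an error there, send $|v^+|$ such slots to the nonzero children and the rest to the zero child. Otherwise call $v$ *paid*, and distribute its slots arbitrarily. Each child receives as many slots as it has elements. All choices follow a fixed rule that does not look at later rows.

Let $\tau=\lceil\gamma r\rceil$. A node is *lost* if it is the $\tau$th paid light node on its path from the root. Lost nodes are disjoint, and each has size greater than $\gamma r$.

*If the lost nodes have total size less than $Kr$, the group is expanding.* Delete their elements and slots. Apply Lemma 5 upwards from the stopping nodes, spending one dimension at each paid node. The remaining set is solvable with rank at most
$$\gamma r+(1-3\gamma)r+(\tau-1)\le r-1.$$
The three terms account for the stopping nodes, the heavy nodes and the paid light nodes.

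Let $\mathbf Z$ be a solution. By Lemma 4, $t^{-a}g_a(x+\operatorname{diag}(t)z)$ tends to $z^a$ if we let $t_1\to0$, then $t_2\to0$, and so on. So for some $t$, the evaluations at the points $x+\operatorname{diag}(t)z_j$ are independent. Each of these points lies in $U'+\mathbb R^{T_j}$, for a common subspace $U'$ of dimension at most $r$. A set $I$ of columns has at least $\ell|I|-Kr$ surviving slots. This gives the required dimension bound for $U'$, and hence for $U$ by maximality.

*The lost nodes rarely have total size $Kr$ or more.* Call a light node a *candidate* if $|v|>\gamma r$ and $v^+\ne\emptyset$. Every paid light node is a candidate. Candidates satisfy
$$|v^+|<q|v|+1\le(1-2\gamma)p|v|\le(1-\gamma)p'|v|.$$
In particular they have at least two children, so the candidates on a path have distinct sizes.

For a set $\mathcal P$ of candidates, put $w(\mathcal P)=\sum_{v\in\mathcal P}|v|$. Condition on the rows before $i$, and count the errors in row $i$ among all slots at the depth-$i$ nodes of $\mathcal P$. Each column contributes at most $\ell$. If all these nodes are paid, the count is at most $1-\gamma$ times its mean. Applying Chernoff's bound at each depth gives
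$$\mathsf P(\text{all nodes of }\mathcal P\text{ are paid})\le e^{-cp\,w(\mathcal P)}. \tag{5}$$

If the lost nodes have total size at least $Kr$, then so do some $D'\le D:=\lceil K/\gamma\rceil$ of them. Let $\mathcal P_1,\dots,\mathcal P_{D'}$ be the sets of $\tau$ paid light nodes on their paths, and let $\mathcal P$ be their union. Each element of a chosen lost node belongs to at least $\tau$ nodes of $\mathcal P$, so $w(\mathcal P)\ge\gamma Kr^2$. Also $w(\mathcal P)\ge D^{-1}\sum_hw(\mathcal P_h)$. Averaging these two bounds shows that (5) is at most
$$e^{-5pr^2}\prod_he^{-cp\,w(\mathcal P_h)/(2D)}.$$

Let $\sigma=\sum_{y\ge1}e^{-cpy/(2D)}\le2D/(cp)$. There are at most $N$ root-to-leaf paths, and candidate sizes are distinct on each. So the sum of one factor over all choices of $\mathcal P_h$ is at most
$$N\frac{\sigma^\tau}{\tau!}\le N\Big(\frac{2eD}{c\gamma pr}\Big)^\tau\le N.$$
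The total probability is at most $DN^De^{-5pr^2}$. This is at most $e^{-4pr^2}$, because $\log N\le rH(p)\le pr\log(er)$. ∎

**Lemma 8.** *If $s\ge K'r$ and $\dim B<s$, then $\mu_p(\Phi_T\subseteq B)\le(8s/N)^{1+\gamma}$.*

*Proof.* Draw $m'=\lfloor(1-1/\ell)N/\ell\rfloor$ sets from $\mu_{p_1}$, and let $X$ count those with $\Phi_T\subseteq B$. If the group is expanding, then $X\le(s+Kr)/\ell\le2s/\ell$.

If $\mu_{p_1}(\Phi_T\subseteq B)>8s/N$, then $\mathsf EX\ge4s/\ell\ge8$. Chernoff's bound then gives $\mathsf P(X\le2s/\ell)\le1/e$, contradicting Lemma 7. So this probability is at most $8s/N$.

Now use [14, Theorem 2.38]: if $f(u)$ is the probability of an increasing event under finitely many independent Bernoulli$(u)$ variables, then $f(u^\theta)\le f(u)^\theta$ for $\theta\ge1$. Our event is increasing in the set of clean rows, and $1-p\le(1-p_1)^{1+\gamma}$. The lemma follows. ∎

### A.4 Counting deficient sets

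Call $I\subseteq J$ *deficient* if $\dim\Phi(I)<|I|$. By Lemma 1 and the generic choices above, it suffices to bound the probability that such a set exists. Its size $s$ must exceed $N_0\ge r$.

A Bernoulli error set violates the cap with probability at most $e^{-\varepsilon^2pd/3}\le1/(4\ell)$. So under either form of **A5**, any event concerning one column has probability at most twice its $\mu_p$-probability.

**Large sets: $s\ge K'r$.** Put $m=\lfloor(1-2/\ell)N/\ell\rfloor$. A fixed group of $m$ columns fails to expand with probability at most $2e^{-4pr^2}$. For Bernoulli errors this is Lemma 7.

For capped errors, draw $m'$ sets from $\mu_p$, with $m'$ as in Lemma 8. Since $m'-m\ge m'/(2\ell)$, Markov's inequality shows that at least $m$ of them obey the cap with probability at least $1/2$. Given this, the first $m$ that do are independent capped sets. They expand whenever the whole group does, which gives the bound.

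Arrange $J$ in a cycle. Except with probability $2Ne^{-4pr^2}\le e^{-3pr^2}$, all $N$ intervals of length $m$ are expanding. Suppose they are, and let $I$ be deficient of size $s$. Some interval meets $I$ in a set $I'$ of size at least $sm/N$. Since $Kr\le s/\ell$ and $\ell m\ge(1-3/\ell)N$, expansion gives
$$|I'|\le2s/\ell,\qquad\dim\Phi(I')\ge(1-4/\ell)s.$$
Add columns of $I$ to $I'$ as long as they increase the span. This yields $F\subseteq I$ with $\Phi(F)=\Phi(I)$ and $|F|\le6s/\ell\le\gamma s/4$.

We count by these small determining sets, in the manner of [15]. Fix $(I,F)$ and reveal the error sets in $F$. Suppose $B=\Phi(F)$ has dimension less than $s$, and put $\pi=\mu_p(\Phi_T\subseteq B)$. All other columns of $I$ satisfy $\Phi_{T_j}\subseteq B$ with probability at most $2^s\pi^{(1-\gamma/4)s}$. Since $1-\gamma/4\ge\frac1{1+\gamma}+\frac\gamma4$, Lemmas 3 and 8 give
$$\pi^{1-\gamma/4}\le\frac{8s}{N}\,\eta^{\gamma/4}.$$
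There are at most $(2eN/s)^s$ pairs $(I,F)$. Their total contribution is at most
$$\sum_{s\ge K'r}\big(32e\,\eta^{\gamma/4}\big)^s\le\sum_{s\ge K'r}2^{-s}e^{-\gamma^3prs/16}\le e^{-3pr^2},$$
because $K'\ge48/\gamma^3$. Hence a large deficient set exists with probability at most $2e^{-3pr^2}\le(1-p)^{(r+1)^2}$.

**Small sets: $s<K'r$.** These can exist only if $N_0<K'r$, so assume this. As $K'r<\binom{r+1}2$, Lemma 2 gives $W_2=0$.

For each row $i$, let $V_i=\{y\mapsto\partial_ig(\mathbf Uy):g\in W_1\}$. We claim that $\dim V_i\le K'$. Otherwise $V_i$ contains $K'+1$ functions with distinct lexicographically lowest Taylor exponents. By (2), their products with $y_1,\dots,y_r$ are restrictions of elements of $W$. For $a\ne a'$, the sets $\{a+e_h\}_h$ and $\{a'+e_h\}_h$ share at most one exponent. Functions with distinct lowest exponents are independent, so
$$N_0\ge(K'+1)r-\binom{K'+1}{2}\ge K'r,$$
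a contradiction.

Let $I$ be deficient of size $s$. Starting from $\Phi_\emptyset$ and adding columns greedily gives $F\subseteq I$ with $\Phi_\emptyset+\Phi(F)=\Phi(I)$ and $|F|\le s-1-N_0$. Thus $|I\setminus F|\ge r+1$.

Fix such a pair of index sets $(I,F)$ and reveal the error sets in $F$. Suppose $B=\Phi_\emptyset+\Phi(F)$ has dimension less than $s$. Its annihilator $G\subseteq W_1$ has dimension greater than $N-s$. Let $R$ be the set of rows $i$ such that $\partial_ig$ is not identically zero on $U$ for some $g\in G$.

Since $W_2=0$, the space $G$ embeds in $\bigoplus_{i\in R}V_i$. Also, the linear Taylor form of a nonzero $g\in G$ at a suitable point of $U$ is nonzero and $U$-invariant, so (3) applies to it. Therefore
$$|R|\ge\max\{r+1,\ (N-s)/K'\}.$$

Every column with $\Phi_T\subseteq B$ is clean on $R$. So all columns of $I\setminus F$ have this property with probability at most $2^{r+1}(1-p)^{(r+1)|R|}$. Put $\xi=N/r>1$. Then $|R|-(r+1)\ge\max\{0,(\xi/K'-3)r\}$ and $(1-p)^{r+1}\le1/e$. There are at most $K'r(2e\xi)^{K'r}$ pairs $(I,F)$ in all. Hence a small deficient set exists with probability at most
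$$K'r\,2^{r+1}\Big[(2e\xi)^{K'}e^{3-\xi/K'}\Big]^r(1-p)^{(r+1)^2}.$$
The bracket is bounded over $\xi\ge1$ by a constant depending only on $\varepsilon$. Adding the two cases proves (1).

**Adaptive algorithms.** Fix the algorithm's random choices. Until the first consensus, every answer equals the size of its test. So the tests up to that moment follow a sequence that does not depend on the data. A union bound over its first $Q$ terms completes the proof. ∎

## B Proof of Theorem 3

Take $\varepsilon=1/2$ and $p=\frac1{8(r+1)^{\alpha-1}}$. Then $pr\ge r^{2-\alpha}/16$ is large, and $\eta=e^{-pr/800}$. Give the first column a capped error set $T$, and leave the others clean. Each row has at most one error, and
$$|T|\le\tfrac32pd\le\frac{d-r}{2(r+1)^{\alpha-1}}.$$
So **A4** holds.

Consider any test, with $W$, $\Phi_T$ and $N_0$ as at the start of Appendix A. If $1\notin J$, its answer is almost surely $\min\{|J|,N_0\}$, whatever $T$ is. Call this its *default* answer.

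If $1\in J$, the answer is almost surely $\min\{|J|,N_0+1\}$ when $\Phi_T\ne\Phi_\emptyset$, and $\min\{|J|,N_0\}$ otherwise. Define the default to be $\min\{|J|,N_0+1,\dim W\}$. The answer differs from the default only if $N_0$ is less than the size of the test and $\Phi_T=\Phi_\emptyset$.

Suppose the algorithm has cost at most $Q=1/(8\eta)$. It then makes at most $Q$ tests, each of size at most $Q\le e^{rH(p)/2}$. If $N_0$ is less than the size, then $\Phi_\emptyset$ is a proper subspace of $W^*$ and Lemma 3 applies to it. So each fixed test gives a non-default answer with probability at most $2\eta$.

Fix the algorithm's random choices, and follow its default answers until it stops or would exceed the budget. The actual run leaves this path with probability at most $2Q\eta=1/4$. The output on this path does not depend on $T$, and any one value of $T$ has probability at most $2(1-p)^d$. So the algorithm succeeds with probability at most
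$$\tfrac14+2e^{-pr}<\tfrac12.$$
Finally, $Q\ge\frac18e^{r^{2-\alpha}/12800}$, so $c_0=1/13000$ works for large $r$. ∎
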